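\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\finf}{f_{\rm inf}}

\begin{document}

\title{The Price of Scale Invariance in Fully Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale invariance is a principal motivation for stochastic second-order methods. This paper determines when it can be attained in the fully stochastic regime, where estimates are merely unbiased with bounded variance. A smooth nonconvex problem is presented after an unknown linear change of variables whose Gram matrix has eigenvalues in $[1,\kappa]$. It is shown that any method that uses only stochastic gradients and bounded stochastic Hessians needs a number of samples that grows linearly in $\kappa$, and that this growth is attainable up to logarithms. Noisy objective values remove the obstruction. A trust region method is proposed that consults them at few points and, for every change of variables, matches the complexity of the ideally preconditioned stochastic gradient method. It loses a squared logarithm and an additive term that is polynomial in the dimension and $\log\kappa$. If the value estimates have variance $\sigma_f^2$, the optimal dependence on $(\kappa,\sigma_f)$ is $1+\min\{\kappa,\sigma_f^2\}$, up to logarithms.
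\end{abstract}

\section{Introduction}

Suppose that $f$ is $L$-smooth, that its initial optimality gap is at most $\Delta$, and that its gradient estimates have variance at most $\sigma_g^2$. The stochastic gradient method (SG) then finds an $\epsilon$-stationary point with
\begin{equation}\label{eq.sg}
O\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_g^2}{\epsilon^4}\right)
\end{equation}
samples \cite{GL}. This presumes that the method knows the norm in which the assumptions hold. If that norm is defined by an unknown matrix $P$ with $I\preceq P\preceq\kappa I$, then both $L$ and $\sigma_g^2$ can be $\kappa$ times larger in the given coordinates, and the bound deteriorates by up to $\kappa^2$.

Curtis and Shi \cite{CS} extended the TRish method \cite{CSS} to use stochastic Hessians. Scale invariance heads their list of the properties of Newton-type methods that one would like such an algorithm to inherit, although they caution that these properties are not entirely within reach under noise. Their method differs from a classical trust region method in that it never evaluates the objective. We show that this feature decides the matter.

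Our first result is an algorithm that adapts its trust region norm by occasionally estimating objective values. It is not told $P$. In dimension $d$, it finds a point that is $\epsilon$-stationary in the unknown norm with
\begin{equation}\label{eq.informal}
\widetilde O\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_g^2}{\epsilon^4}\right)
+\operatorname{poly}\left(d,\log\kappa,\log\frac{L\Delta}{\epsilon^2}\right)\left(1+\frac{\sigma_g^2}{\epsilon^2}+\frac{L^2\sigma_f^2}{\epsilon^4}\right)
\end{equation}
samples, where $\sigma_f^2$ is the variance of the value estimates (Theorem~\ref{th.main}). The first term is \eqref{eq.sg} times a squared logarithm. It contains no power of $d$ or $\kappa$.

Our second result is that the values are necessary. When $\sigma_g\geq\epsilon$, every algorithm needs
\[
\Omega\left(\min\left\{\kappa,\ \frac{d^2L^2\sigma_f^2}{\epsilon^4}\right\}\right)
\]
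samples, even if it also receives unbiased and uniformly bounded Hessian estimates (Theorem~\ref{th.lower}). Thus the last term of \eqref{eq.informal} is unavoidable for large $\kappa$, apart from the degree of the polynomial. A method that ignores values, such as TRish, AdaGrad or Adam, must pay at least linearly in $\kappa$. Theorem~\ref{th.free} shows that this rate in $\kappa$ is sharp up to logarithms.

These are complexity results. The constants and the degree of the polynomial in \eqref{eq.informal} are large, and we make no claim about practical performance.

\section{Literature Review}

For a known norm, \eqref{eq.sg} is the optimal dimension-free bound for first-order methods \cite{CDHS,A1}. Unbiased Hessian estimates improve its order to $\epsilon^{-3}$ when the Hessian is Lipschitz \cite{A2}.

Adaptive methods build a preconditioner from gradients \cite{DHS}. For nonconvex analyses, see \cite{GGT,GT,HS}. Their guarantees are expressed through a fixed reference norm. Theorem~\ref{th.lower} shows that no refinement of a method that uses only derivatives can remove this dependence under bounded variance.

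The closest work that we know is multidimensional backtracking \cite{KPSH}. It uses cutting planes to compete with the best diagonal preconditioner, within a factor $\sqrt{2d}$, on deterministic strongly convex problems. Online scaling methods learn a preconditioner by regret minimization \cite{GCYU,ZGYU}. We take from \cite{KPSH} the view that a failed step should yield a separating hyperplane in the space of preconditioners. There the hyperplane comes from convexity of $f$. Obtaining one without convexity, without exact evaluations, and without losing a power of $d$ is the main work of this paper. Stochastic trust region methods with an acceptance test, such as \cite{CMS}, estimate values at every iteration and keep the norm fixed. That values can help in finding stationary points is known in one dimension \cite{CBS}.

Several of our tools are classical. The potential for the metric is that of Byrd and Nocedal \cite{BN}, and the median estimators go back to \cite{NY}. Lemmas~\ref{lem.witness} and~\ref{lem.flat} are constructive versions of inequalities of Marchaud and Whitney type \cite{DL}. Lemma~\ref{lem.cut} uses Gaussian smoothing \cite{NS} in a way suggested by scale selection in image analysis \cite{Lin}. The lower bound combines Assouad's method \cite{Tsy} with the device, used in \cite{A1}, of hiding information in a rare outcome of the oracle.

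\section{Algorithm}

\subsection{Problem Description}

We minimize $f:\mathbb{R}^d\to\mathbb{R}$ from a point $x_1$. An oracle call at $x$ returns a value estimate $\varphi$ and a gradient estimate $g$. They are drawn afresh from a law that depends only on $x$. We write $|\cdot|$ for the Euclidean norm and $\finf:=\inf f$.

\begin{assumption}\label{ass}
The function $f$ is twice continuously differentiable and $f(x_1)-\finf\leq\Delta$. There is a symmetric matrix $P$ with $I\preceq P\preceq\kappa I$ such that, with $\|y\|_*^2:=y^TP^{-1}y$, at every $x$ one has
\begin{gather*}
-LP\preceq\nabla^2f(x)\preceq LP,\qquad \E[g]=\nabla f(x),\qquad \E\|g-\nabla f(x)\|_*^2\leq\sigma_g^2,\\
\E[\varphi]=f(x),\qquad \E(\varphi-f(x))^2\leq\sigma_f^2.
\end{gather*}
\end{assumption}

An algorithm knows $(d,\kappa,L,\Delta,\sigma_g,\sigma_f,\epsilon)$ but not $P$. It seeks an \emph{$\epsilon$-stationary} point, meaning one with $\|\nabla f(x)\|_*\leq\epsilon$.

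For example, let $f_0$ satisfy the usual Euclidean assumptions, and let $f(x)=f_0(Ax)$ for an unknown $A$ with singular values in $[1,\sqrt\kappa]$. Then Assumption~\ref{ass} holds with $P=A^TA$, and $\|\nabla f(x)\|_*=|\nabla f_0(Ax)|$. Any other known range of singular values reduces to this one by a scalar rescaling. Many matrices $P$ may satisfy the assumption for the same problem, and our guarantees hold for each of them.

\subsection{Algorithm Description}

Define
\[
T:=\frac{L\Delta}{\epsilon^2},\quad K:=\lceil d\log(2\kappa)\rceil,\quad m:=\lceil CK\log(2+T)\rceil,\quad R:=10^8\log(m(2+T)).
\]
Here $C$ is a sufficiently large absolute constant. By increasing it, one makes $m/d$, $m/K$ and $m/R$ exceed any prescribed constant. We use this without comment.

With $\delta:=\epsilon^2/(L(180R)^2)$, replace $f(x)$ by $f(\sqrt{\delta/L}\,x)/\delta$. This preserves $P$, $T$, $\sigma_g/\epsilon$ and $L\sigma_f/\epsilon^2$. In the algorithm and its analysis we may therefore assume
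\[
L=1,\qquad\epsilon=180R,\qquad\Delta=(180R)^2T\leq m^2T.
\]
Let $\tau$ be the power of two in $(m^{-6}/2,m^{-6}]$, and set
\[
\nu:=m^{-26},\qquad k:=\lceil R\rceil,\qquad b:=1+\lceil10^4\sigma_g^2/R^2\rceil=O(1+\sigma_g^2/\epsilon^2).
\]

The algorithm maintains a matrix $M\succeq I$ that defines the trust region. \emph{Local coordinates} are given by $x\mapsto M^{1/2}x$. In them, $M$ becomes $I$ and $P$ becomes $M^{-1/2}PM^{-1/2}$, which we again call $P$. The quantities $\|\cdot\|_*$ and the bounds on curvature and noise are unaffected. We use four terms.
\begin{itemize}
\item The \emph{estimate} $\hat f(x)$ is the median of $m$ independent means of $1+\lceil8\sigma_f^2/\nu^2\rceil$ value samples. By the Chebyshev and Hoeffding inequalities, $|\hat f(x)-f(x)|\leq\nu$ except with probability $e^{-m/4}$.
\item A \emph{probe} at $x$ is a pair $(w,g)$. The point $w$ is uniform on $x+[-\tau,\tau]^d$ in local coordinates, and $g$ is the mean of $b$ gradient samples at $w$.
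\item The \emph{center} of $k$ vectors is the one among them about which the smallest ball contains more than half of them.
\item Given iterates $z_0,z_1,\dots$, the index $t$ is \emph{sound} if $\hat f(z_t)\leq\hat f(z_0)-tR$. Each of these estimates is computed only when needed and is then stored.
\end{itemize}

\begin{algorithm}[ht]
\caption{Trust region method with audits}\label{alg}
\begin{algorithmic}[1]
\State Set $M\gets I$ and $z_0\gets x_1$, and compute $f_1:=\hat f(x_1)$.
\While{fewer than $K$ points have been recorded}
\State Pass to local coordinates.
\For{$t=0,1,2,\dots$}
\State If $t\in\{1,2,4,\dots\}$ and $t$ is not sound, leave this loop.
\State Draw $k$ probes at $z_t$. If more than half have $|g|\leq12R$, declare a \emph{stall} and leave this loop.
\State Let $g$ be the center of the probe gradients and set $z_{t+1}\gets z_t-g/|g|$.
\EndFor
\If{$t$ is sound}
\State Draw up to $k$ fresh probes $(w,g)$ at $z_t$, stopping when $|g|\leq12R$.
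\State Record $w$ and set $M\gets I-gg^T/(2|g|^2)$.
\Else
\State Bisect between the last index known to be sound and $t$. Reset $t$ so that $t$ is sound and $t+1$ is not.
\State \emph{Audit} the step from $z_t$ to $z_{t+1}$ to obtain $Y$ (Lemma~\ref{lem.audit}), and set $M\gets I+Y$.
\EndIf
\State Return to the original coordinates and raise each eigenvalue of $M$ below $1$ to $1$.
\State Set $z_0\gets z_t$, keeping its stored estimate.
\EndWhile
\State Return a recorded point $\hat x$ chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}, with the convention $0/0=0$. It stops and returns $x_1$ if an instruction cannot be completed or a budget in Theorem~\ref{th.main} is exhausted. We call one pass of the outer loop a \emph{phase}.

Each step is the normalized first-order TRish step in the norm of $M$. A stall means that the point is nearly stationary or that the trust region is too small, so the region is enlarged. A failed step means that the region is too large, and the audit finds directions in which to shrink it.

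\section{Convergence Analysis}

Assumption~\ref{ass} holds throughout this section, and we use local coordinates unless stated otherwise. The purpose of an audit is to return a \emph{cut}, that is, a matrix $Y$ with
\[
Y\succeq0,\qquad\tr Y=1,\qquad\tr(YP^{-1})\leq\tfrac12.
\]

We call certain unlikely outcomes \emph{mishaps}, and we analyze the run up to the first of them. An estimate with error above $\nu$ is a mishap. So is the failure of any claim made below ``barring a mishap.'' Each of these has conditional probability $e^{-\Omega(m)}$ given the past. Three further mishaps, which concern the main loop, are listed before Lemma~\ref{lem.audit}.

\subsection{Fundamental Lemmas}

The first lemma shows that the metric changes only $O(K)$ times. Let $(w_j,g_j)$ be the $j$th recorded probe, and let $r_j:=\|g_j\|_*^2/|g_j|^2$ in the coordinates of its phase.

\begin{lemma}\label{lem.metric}
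As long as every audit has returned a cut, at most $12K$ audits have been completed, $\sum_jr_j\leq4K$, and in local coordinates
\begin{equation}\label{eq.P}
m^{-1}I\preceq P\preceq e^mI.
\end{equation}
\end{lemma}
\begin{proof}
Let $V:=\tr(MP^{-1})-\log\det(MP^{-1})-d$. This is the sum of $\mu-\log\mu-1\geq0$ over the eigenvalues $\mu$ of $MP^{-1}$, so it does not depend on the coordinates. Initially $V\leq d\log\kappa\leq K$.

The $j$th recording changes $V$ by at most $\log2-r_j/2$. Since $\det(I+Y)\geq1+\tr Y=2$, a cut changes it by at most $\frac12-\log2<-\frac16$.

In the original coordinates, take an orthonormal eigenbasis of $M$ with eigenvalues $\lambda_i$. Then $V$ equals $\sum_i(\lambda_i(P^{-1})_{ii}-\log\lambda_i)$ plus a constant, and $(P^{-1})_{ii}\leq1$. Raising eigenvalues to $1$ therefore does not increase $V$.

There are at most $K$ recordings, so
\[
0\leq V\leq2K-\tfrac12\textstyle\sum_jr_j-\tfrac16(\text{number of cuts}).
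\]
This gives the first two claims. It also gives $e^{-2K-1}\leq\mu\leq4K+2$ for each $\mu$, which implies \eqref{eq.P}.
\end{proof}

We assume \eqref{eq.P} in the remaining lemmas. The audit works with a bounded version of $f$. Put $B:=2\Delta+10R$, so that
\[
B\leq m^3(2+T)\qquad\text{and}\qquad B/\tau^2\leq e^m.
\]
Let $\psi(t)=t$ for $t\leq f_1+B$. Let $\psi'$ decrease linearly from $1$ to $0$ on $[f_1+B,f_1+2B]$ and vanish thereafter. Set $F:=\psi\circ f$, which $\psi(\hat f)$ estimates within $\nu$. Write $D_vF(z):=F(z+v)-F(z)$.

\begin{lemma}\label{lem.F}
The values of $F$ lie in $[f_1-\Delta-1,f_1+\frac32B]$, an interval of length at most $2B$. One has $F(z)=f(z)$ whenever either is below $f_1+B$. For all $z$ and $v$,
\[
(\nabla F(z)^Tv)^2\leq5B\,v^TPv\qquad\text{and}\qquad|D_v^2F(z)|\leq6\,v^TPv.
\]
\end{lemma}
\begin{proof}
The first two claims follow from the definition of $\psi$ and $\finf\geq f_1-\Delta-1$. Minimizing the quadratic upper bound for $f$ along $v$ gives $(\nabla f^Tv)^2\leq2(f-\finf)v^TPv$. This is at most $5Bv^TPv$ where $f\leq f_1+2B$, and $F$ is locally constant elsewhere. The gradient bound follows.

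Along a line in direction $v$, the derivative of $F$ is locally Lipschitz. Since $0\leq\psi'\leq1$ and $\psi'$ is $1/B$-Lipschitz, the second derivative is at most $v^TPv+5v^TPv$ in magnitude almost everywhere.
\end{proof}

Consider triples $(z,v,r)$ with $r\geq\max\{\tau,|v|\}$. Such a triple is
\begin{itemize}
\item a \emph{kink} if $|D_v^2F(z)|\geq Rr^2$, and
\item a \emph{witness of strength $A$} if $|D_v^3F(z)|\geq Ar^2$.
\end{itemize}
To \emph{test} a triple is to compare the estimate of $|D_v^2F(z)|$ with $2Rr^2$. A test either identifies a kink or certifies that $|D_v^2F(z)|\leq3Rr^2$.

A kink shows that $v^TPv$ is large. A cut must show that $y^TP^{-1}y$ is small, which is a stronger kind of statement. An indefinite Hessian does not supply it: the Hessian of $(x,y)\mapsto xy$ is compatible with $P=\operatorname{diag}(\lambda,1/\lambda)$ for every $\lambda>0$. The next two lemmas bridge this gap by using the boundedness of $F$.

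\begin{lemma}\label{lem.witness}
From a kink, $O(m)$ estimates produce a witness of strength $2\cdot10^6$.
\end{lemma}
\begin{proof}
Let $J$ be the least integer with $4^J\tau^2\geq4B$. Then $J\leq16\log(m(2+T))$. The numbers $c_j:=D^2_{2^jv}F(z)/(2^jr)^2$ satisfy $|c_0|\geq R$ and $|c_J|\leq1$. The identity
\[
D_{2v}^2F(z)=4D_v^2F(z)+3D_v^3F(z)+D_v^3F(z+v)
\]
shows that $|c_{j+1}-c_j|\leq|D^3_{2^jv}F(z')|/(2^jr)^2$ for some $z'\in\{z,z+2^jv\}$. One of these $2J$ quotients is thus at least $(R-1)/J\geq6\cdot10^6$. Estimate all of them and return the triple $(z',2^jv,2^jr)$ with the largest estimate.
\end{proof}

The following lemma is the core of the analysis. We follow a peak of the third difference while smoothing it more and more. If the peak flattens quickly, its Hessian is large and nearly semidefinite, and this gives a cut. If the peak survives, there is a stronger witness at twice the scale.

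\begin{lemma}\label{lem.cut}
From a witness of strength $A\geq2\cdot10^6$, barring a mishap, $m^{O(1)}$ estimates produce a cut.
\end{lemma}
\begin{proof}
No witness has strength above $8B/\tau^2\leq8e^m$. It therefore suffices to give a procedure that returns either a cut or a witness of strength $1.05A$, and to repeat it $O(m)$ times.

\emph{Setup.} Let $(z,v,r)$ be the witness, let $a:=v/r$, and define
\[
h(u):=\pm D_v^3F(z+ru)/(Ar^2),
\]
with the sign chosen so that $h(0)\geq1$. Four estimates give $h(u)$ within $8\nu/(A\tau^2)\leq m^{-14}$. By Lemma~\ref{lem.F} and \eqref{eq.P}, the function $h$ is $e^m$-Lipschitz and
\begin{equation}\label{eq.h}
|D_y^2h(u)|\leq(48/A)\,y^TPy\leq\beta\,y^TPy,\qquad\beta:=1/40000.
\end{equation}
If an estimate of $|h(u)|$ ever reaches $1.1$, then $(z+ru,v,r)$ has strength $1.05A$ and we stop. Suppose that this does not happen.

Let $\chi$ be $h$ clipped to $[-1.2,1.2]$. For $\Sigma\succeq tI$ and $\xi\sim N(0,I)$, put
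\[
\Phi(u):=\E\chi(u+\Sigma^{1/2}\xi),\qquad
W:=-t\nabla^2\Phi(u)=-t\,\Sigma^{-1/2}\,\E[\chi(u+\Sigma^{1/2}\xi)(\xi\xi^T-I)]\,\Sigma^{-1/2}.
\]
The fourth Hermite polynomial has second moment $24$. Hence the fourth derivative of $\Phi$ along $\sqrt t\,y$ is at most $1.2\sqrt{24}|y|^4\leq6|y|^4$ in magnitude, and Taylor's theorem gives
\begin{equation}\label{eq.taylor}
\left|\tfrac12\Phi(u+\sqrt t\,y)+\tfrac12\Phi(u-\sqrt t\,y)-\Phi(u)+\tfrac12y^TWy\right|\leq\tfrac14|y|^4.
\end{equation}

\emph{Procedure.} Set $\zeta:=m^{-3}$, $\gamma:=m^{-4}$, $\eta:=m^{-5}$ and $\bar t:=10^4\zeta$. The covariance follows a fixed schedule. First, $\Sigma=tI$ with $t=\bar t(1+\gamma)^{-j}$ for $j=8m^5,\dots,0$. Then $t=\bar t$ and $\Sigma=\bar t(I+j\gamma aa^T)$ for $j=1,\dots,\lceil m^7/25\rceil$.

Start at $u=0$. In each round, estimate $h$ at $m^{22}$ independent points $u+\Sigma^{1/2}\xi$ and form the empirical version $\hat W$ of $W$. Barring a mishap,
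\begin{equation}\label{eq.MC}
\|\hat W-W\|_2\leq\eta\qquad\text{and}\qquad\pi:=\Prob(|h(u+\Sigma^{1/2}\xi)|>1.2)\leq m^{-21}.
\end{equation}
For the first claim, Bernstein's inequality bounds the sampling error in each entry of $\E[\chi\cdot(\xi\xi^T-I)]$ by $\eta/(2d)$. It also bounds the sample mean of $|\xi|^2+1$ by $3d$, so the errors in $h$ contribute at most $3dm^{-14}$. For the second claim, a larger $\pi$ would stop the procedure with probability at least $1-e^{-m}$.

Now take the first applicable action.
\begin{enumerate}
\item[(i)] If $\hat W$ has a unit eigenvector $y$ with eigenvalue at most $-2\eta$, estimate $\Phi(u\pm\sqrt{\eta t}\,y)$ from $m^{22}$ samples each. Move $u$ to the point with the larger estimate.
\item[(ii)] If $\hat W$ has a unit eigenvector $y$ with eigenvalue at least $\zeta$, return $yy^T$.
\item[(iii)] Advance $\Sigma$ along the schedule. If the schedule is finished, end the rounds.
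\end{enumerate}

\emph{The peak remains high.} Initially $t\leq e^{-4m}$, so Lipschitz continuity gives $\Phi(0)\geq0.99$.

In (i), inequality \eqref{eq.taylor} shows that one of the two points improves $\Phi$ by at least $\eta^2/4$. Barring a mishap, both estimates are within $\eta^2/16$ by Hoeffding's inequality. The move therefore gains at least $\eta^2/8$.

In (iii), one has $W\preceq2\zeta I$, and $\Sigma$ grows by $\gamma tS$ with $S\in\{I,aa^T\}$. Averaging \eqref{eq.taylor} over $y\sim N(0,\gamma S)$ bounds the loss in $\Phi(u)$ by
\[
\gamma\zeta\tr S+\tfrac34\gamma^2(\tr S)^2\leq2\gamma\zeta\tr S.
\]
The total loss is at most $16d/m^2+2m^{-7}\lceil m^7/25\rceil\leq0.1$. Hence $\Phi(u)\geq0.89$ throughout. Since $\Phi\leq1.2$, action (i) occurs at most $3m^{10}$ times.

\emph{Action (ii) returns a cut.} Fix any unit vector $y'$. Shifting $N(u,\Sigma)$ by $\pm\sqrt{\eta t}\,y'$ gives a likelihood ratio with second moment at most $e^\eta\leq4$. By the Cauchy--Schwarz inequality, clipping has probability at most $2\sqrt\pi$ under either shifted law.

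Thus, outside an event of probability $5\sqrt\pi$, one has $\chi=h$ at $u+\Sigma^{1/2}\xi$ and at both shifts, and \eqref{eq.h} applies. On that event, the second difference of $\chi$ is at least $-4.8$. Taking expectations and using \eqref{eq.taylor} gives
\[
y'^TWy'\leq\beta t\,y'^TPy'+\eta/2+24\sqrt\pi/\eta\leq\beta t\,y'^TPy'+\eta.
\]
Action (i) did not apply, so $\hat W+2\eta I\succeq0$. With \eqref{eq.P} and \eqref{eq.MC}, the eigenvector $y$ in (ii) satisfies
\[
\zeta yy^T\preceq\hat W+2\eta I\preceq\beta\bar tP+4\eta I\preceq(\zeta/4+4\eta m)P\preceq(\zeta/2)P.
\]
Hence $y^TP^{-1}y\leq\frac12$.

\emph{The end of the schedule gives a stronger witness.} At the end, $\Sigma\succeq400aa^T$. A shift by $ia$ with $i\leq3$ then changes $N(u,\Sigma)$ by at most $3/50$ in total variation. For $u'\sim N(u,\Sigma)$, consider
\[
\tfrac18\left[\chi(u')+3\chi(u'+a)+3\chi(u'+2a)+\chi(u'+3a)\right].
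\]
This average has mean at least $0.89-2.4\cdot3/50>0.72$ and is at most $1.2$. It is therefore at least $0.6$ with probability at least $1/5$.

Draw $m$ points $u'$ and estimate $h$ at the four associated points of each. As the procedure has not stopped, $\chi=h$ at all of them. Barring a mishap, some estimated average is at least $0.55$, and the corresponding true average is at least $0.525$. The average of $h$ with these weights equals $\pm D^3_{2v}F(z+ru')/(8Ar^2)$. So $(z+ru',2v,2r)$ has strength $1.05A$.
\end{proof}

A step can also fail because the gradient estimates are misleading. To detect this, we compare them with a slope computed from values. Given $x$, consider the simplex with vertices
\[
p_0:=x-2\tau(1,\dots,1)^T\qquad\text{and}\qquad p_i:=p_0+4d\tau e_i\quad(1\leq i\leq d).
\]
It contains $x+[-2\tau,2\tau]^d$ and has diameter at most $6d\tau$. Let $\ell$ be the affine interpolant of $F$ at the vertices, and let $G(x):=\nabla\ell$. Put $\omega:=m^3\tau^2$. A point $y$ of the simplex is \emph{flat} if $|F(y)-\ell(y)|\leq3\omega$.

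\begin{lemma}\label{lem.flat}
Given $y$ in the simplex, $m^{O(1)}$ estimates either certify that $y$ is flat or produce a kink.
\end{lemma}
\begin{proof}
The residual $\rho:=F-\ell$ can be estimated within $2\nu$. If the estimate of $|\rho(y)|$ is below $2\omega$, then $y$ is flat. Otherwise $|\rho(y)|\geq\omega$.

In that case, choose a vertex $p$ whose barycentric weight in $y$ is at least $1/(d+1)$, and put $v:=(y-p)/d$. Then $y+v$ lies in the simplex. Test $(p+iv,v,6\tau)$ for $0\leq i<d$. If no kink is found, the sequence $\rho(p+iv)$, $0\leq i\leq d+1$, starts at $0$ and has second differences bounded by $108R\tau^2$. Its last increment is then within $108dR\tau^2$ of the mean $\rho(y)/d$ of the earlier increments. Hence
\[
|\rho(y+v)|\geq(1+\tfrac1d)|\rho(y)|-108dR\tau^2\geq(1+\tfrac1{2d})|\rho(y)|.
\]
Replace $y$ by $y+v$ and repeat. Since $|\rho|\leq2B\leq e^m\omega$ on the simplex, a kink is found within $m^2$ repetitions.
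\end{proof}

We can now list the mishaps of the main loop. At an iterate $z$, with $g$ denoting the gradient of a probe, they are as follows.
\begin{enumerate}
\item[(M1)] $\Prob(|g-G(z)|>R)\leq\frac14$, but at most half of the $k$ probe gradients lie within $R$ of $G(z)$.
\item[(M2)] $\Prob(|g|\leq12R)<\frac14$, but a stall is declared.
\item[(M3)] $\Prob(|g|\leq12R)\geq\frac14$, but all $k$ fresh probes after a stall have $|g|>12R$.
\end{enumerate}
Each has conditional probability at most $e^{-k/8}$. Note that $G(z)$ is determined before the probes are drawn, whether or not the algorithm estimates it.

\begin{lemma}\label{lem.audit}
Suppose that $t$ is sound and $t+1$ is not. There is an audit that uses $m^{O(1)}$ estimates and at most $m^3$ probes and, barring a mishap, returns a cut.
\end{lemma}
\begin{proof}
Write $x:=z_t$, $s:=z_{t+1}-z_t$ and $G:=G(x)$. Let $\mathcal C:=x+(1+1/d)[-\tau,\tau]^d$. The audit is as follows.
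\begin{enumerate}
\item Test $(2x-p_i,p_i-x,1)$ for $0\leq i\leq d$, and test $(x,rs,r)$ for $r=\tau,2\tau,4\tau,\dots,\frac12$.
\item Apply Lemma~\ref{lem.flat} to $x$, to $x+\tau s$, and to $m^4$ independent uniform points of $\mathcal C$.
\item If a kink has been found, return the cut given by Lemmas~\ref{lem.witness} and~\ref{lem.cut}.
\item Otherwise, let $\hat G$ be the slope computed from the estimates at the vertices. Draw $m^3$ fresh probes at $x$. For each, put $y:=g-\hat G$, and let $Z:=yy^T/|y|^2$ if $|y|\geq R/2$ and $Z:=0$ otherwise. Return $\bar Z/\tr\bar Z$, where $\bar Z$ is the mean of these matrices.
\end{enumerate}
Only the last case needs proof. We show that $y$ is often large in the norm $|\cdot|$ and usually small in the norm $\|\cdot\|_*$. Note that $|\hat G-G|\leq\nu/\tau\leq1/m$, so $\|\hat G-G\|_*\leq1$ by \eqref{eq.P}.

\emph{The vector $y$ is often large.} Let $c(r):=D_{rs}F(x)/r$. Flatness of $x$ and $x+\tau s$ gives $c(\tau)\leq G^Ts+6\omega/\tau$. The tests give
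\[
c(2r)-c(r)=D^2_{rs}F(x)/(2r)\leq3Rr/2.
\]
Summing yields $F(x+s)-F(x)\leq G^Ts+2R$.

Since $t$ is sound and $t+1$ is not, $f(x)\leq f_1+\nu$ and $f(x+s)\geq f(x)-2R$. As $\psi$ is nondecreasing, $F(x+s)\geq F(x)-2R$. Therefore $G^Ts\geq-4R$.

Suppose that $\Prob(|g-G|>R)\leq\frac14$. In the absence of (M1), a majority of the probe gradients that defined $s$ lie within $R$ of $G$. A ball of radius $2R$ about any one of them contains this majority. So the center $g$ also has a majority within distance $2R$. The two majorities intersect, which gives $|g-G|\leq3R$.

There was no stall at $x$, so some gradient in the first majority has norm above $12R$. Thus $|G|>11R$ and $|g|>8R$. It follows that $G^Ts\leq-|g|+3R<-5R$, a contradiction. Hence $\Prob(|g-G|>R)>\frac14$ for a fresh probe, and $\E\tr Z\geq\frac14$.

\emph{The vector $y$ is usually small.} Barring a mishap, the points that are not flat form a fraction at most $m^{-3}$ of $\mathcal C$. The first tests and Lemma~\ref{lem.F} give
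\[
F(p_i)\leq2F(x)-\inf F+3R\leq f_1+\Delta+3R+3.
\]
At a flat point one therefore has $F<f_1+B$, and so $F=f$.

Let $u_i:=P^{-1/2}e_i$ and $\lambda:=\tau m^{-2}$. By \eqref{eq.P}, $|\lambda u_i|\leq\tau/d$. For a probe point $w$, each of $w,w+\lambda u_1,\dots,w+\lambda u_d$ thus has density at most $3$ times the uniform density on $\mathcal C$. All of them are flat, except with probability $3(d+1)m^{-3}\leq m^{-2}$. When they are, Taylor's theorem and $u_i^TPu_i=1$ give
\[
|(\nabla f(w)-G)^Tu_i|\leq6\omega/\lambda+\lambda/2\leq7/m\qquad(1\leq i\leq d).
\]
Then $\|\nabla f(w)-G\|_*\leq1$, and so $\|y\|_*\leq\|g-\nabla f(w)\|_*+2$.

In all cases $0\leq\tr(ZP^{-1})\leq m$ by \eqref{eq.P}. Consequently,
\[
\E\tr(ZP^{-1})\leq\frac4{R^2}\left(\frac{2\sigma_g^2}b+8\right)+\frac1m\leq0.01.
\]
By Hoeffding's inequality, barring a mishap, $\tr\bar Z\geq0.2$ and $\tr(\bar ZP^{-1})\leq0.06$. The returned matrix is a cut.
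\end{proof}

\subsection{General (nonconvex) objective functions}

We now state the main guarantee, in the original units.

\begin{theorem}\label{th.main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns $\hat x$ with $\Prob(\|\nabla f(\hat x)\|_*\leq\epsilon)\geq9/10$. It uses objective values at only $m^{O(1)}$ points, and it makes at most
\[
O\left(\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_g^2}{\epsilon^4}\right)\log^2(2+T+K)\right)
+m^{O(1)}\left(1+\frac{\sigma_g^2}{\epsilon^2}+\frac{L^2\sigma_f^2}{\epsilon^4}\right)
\]
oracle calls. Here $T=L\Delta/\epsilon^2$, $K=\lceil d\log(2\kappa)\rceil$ and $m=O(K\log(2+T))$, and all implied constants are absolute.
\end{theorem}
\begin{proof}
Consider the run up to the first mishap. By induction, Lemmas~\ref{lem.metric} and~\ref{lem.audit} show that \eqref{eq.P} holds in every phase and that every audit returns a cut. There are thus at most $13K$ phases.

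\emph{Cost.} A phase that retains index $t$ lowers the stored estimate by at least $tR$. The retained indices therefore sum to at most $(\Delta+1)/R=O(RT+1)$. Soundness is checked at powers of two, so such a phase draws at most $2t+3$ groups of $k$ probes outside its audit. It also uses $O(\log(2+t))=O(m)$ estimates outside its audit.

In total there are $O(RT+K)$ groups of probes, $m^{O(1)}$ further probes, and $m^{O(1)}$ estimates. A probe costs $b=O(1+\sigma_g^2/\epsilon^2)$ calls, and an estimate costs $m^{O(1)}(1+L^2\sigma_f^2/\epsilon^4)$. Since $kR=O(\log^2(2+T+K))$, the stated budgets suffice.

\emph{Mishaps.} By the same counts, the probability of any mishap is at most
\[
m^{O(1)}e^{-\Omega(m)}+O(RT+K)e^{-R/8}\leq0.01.
\]

\emph{Accuracy.} Let $I_j$ indicate that the $j$th recording takes place before any mishap. In the absence of (M2), each fresh probe after a stall is accepted with probability at least $\frac14$. Summing over the attempts gives
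\[
\E\left[I_j\|g_j-\nabla f(w_j)\|_*^2\right]\leq4\sigma_g^2/b\leq R^2.
\]
If no mishap occurs, Lemma~\ref{lem.metric} gives
\[
\frac1K\sum_j\|g_j\|_*^2\leq\frac{(12R)^2}K\sum_jr_j\leq576R^2.
\]
Hence $\E[\|\nabla f(\hat x)\|_*^2\,;\,\text{no mishap}]\leq1154R^2$. Since $\epsilon=180R$, Markov's inequality bounds the failure probability by $0.01+1154/180^2<0.1$.
\end{proof}

With exact oracles, the bound is $O(T\log^2(2+T+K))+m^{O(1)}$. For fixed $d$ and $\kappa$ and small $\epsilon$, this is within a squared logarithm of the bound for gradient descent with the ideal full-matrix preconditioner.

If values are unavailable, they can be simulated by integrating gradients. The next section shows that the resulting dependence on $\kappa$ is optimal up to logarithms.

\begin{theorem}\label{th.free}
Suppose that Assumption~\ref{ass} holds, except that the oracle returns no value estimates. Then an $\epsilon$-stationary point can be found with probability at least $9/10$ using at most $\kappa\,m^{O(1)}(2+T)^2(1+\sigma_g^2/\epsilon^2)$ calls.
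\end{theorem}
\begin{proof}
Normalize as before and subtract a constant so that $f(x_1)=0$. Count it as a mishap if a Gaussian sample in Lemma~\ref{lem.cut} has $|\xi|>m$.

Since $M\succeq I$, lengths in the original coordinates are at most local lengths. The iterates take $O(RT+K)$ steps of length at most one. In an audit, Lemma~\ref{lem.witness} uses scales up to $O(\sqrt B/\tau)$. Lemma~\ref{lem.cut} uses $O(m)$ witnesses, each with $r\leq\sqrt B$, and evaluates $h$ at points of norm $m^{O(1)}$. So every point $x$ at which an estimate is needed satisfies $|x-x_1|\leq\varrho$, for some $\varrho=m^{O(1)}(2+T)$.

Put $v:=x-x_1$, so that $v^TPv\leq\kappa\varrho^2$. Average $g^Tv$ over one gradient sample at each of the points $x_1+(i/n)v$, $1\leq i\leq n$. As an estimate of $f(x)$, this has bias at most $\kappa\varrho^2/n$ and variance at most $\sigma_g^2\kappa\varrho^2/n$. For
\[
n=\lceil\kappa\varrho^2(2/\nu+32\sigma_g^2/\nu^2)\rceil,
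\]
its error is at most $\nu$ with probability at least $7/8$. Use the median of $m$ such averages as $\hat f(x)$, and enlarge the budget accordingly. The proof of Theorem~\ref{th.main} then applies.
\end{proof}

\section{Complexity Analysis}

We now prove a lower bound for all randomized algorithms. To cover second-order methods, the oracle also returns a symmetric matrix $H$ with
\begin{equation}\label{eq.H}
\E[H]=\nabla^2f(x)\qquad\text{and}\qquad-3LP\preceq H\preceq3LP\ \text{ surely}.
\end{equation}
This is the boundedness condition of \cite{CS} in the norm of $P$, strengthened by unbiasedness. We write $\sigma_f=\infty$ when no values are returned.

The construction pairs the coordinates. In each pair, one unknown coordinate is badly scaled. The oracle may therefore report wrong derivatives along it and compensate only on rare occasions. What the algorithm usually sees is a vector field without zeros that does not reveal which coordinates to trust.

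\begin{theorem}\label{th.lower}
Let $d\geq2$, $q:=\lfloor d/2\rfloor$, $\Delta\geq16\epsilon^2/L$, $\sigma_g>0$ and $\sigma_f\in(0,\infty]$. Consider any randomized algorithm that makes at most
\[
N\leq10^{-5}\min\left\{\kappa,\ \frac{\kappa\sigma_g^2}{\epsilon^2},\ \frac{d^2L^2\sigma_f^2}{\epsilon^4}\right\}
\]
oracle calls.
\begin{enumerate}
\item[(a)] There is a problem satisfying Assumption~\ref{ass} and \eqref{eq.H} on which the output fails to be $\epsilon$-stationary with probability at least $1/4$.
\item[(b)] If $\sigma_f=\infty$ and $N+1\leq e^{q/16}$, there is such a problem on which, with probability at least $0.99-12/q$, neither the output nor any queried point is $\epsilon$-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The functions.} Index $2q$ coordinates by $(j,i)\in\{1,\dots,q\}\times\{1,2\}$. A remaining coordinate plays no role. Define $\alpha$ and $\lambda$ by $\alpha\lambda=2\epsilon/\sqrt q$ and $\alpha\lambda^2=L/2$, so that $\alpha=8\epsilon^2/(Lq)$. Let $\phi_1:=\sin$, $\phi_2:=\cos$ and $t_j:=\lambda(x_{j,1}+x_{j,2})$. For $\theta\in\{1,2\}^q$, put
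\[
f_\theta(x):=\alpha\sum_{j=1}^q\phi_{\theta_j}(t_j).
\]
Let $P$ be diagonal, with entry $\kappa$ at each $(j,3-\theta_j)$ and entry $1$ elsewhere. Then $\|\nabla^2f_\theta\|_2\leq L$, and the range of $f_\theta$ has length $2\alpha q\leq\Delta$. Moreover,
\[
\|\nabla f_\theta(x)\|_*^2\geq4\epsilon^2X_\theta(x),\qquad X_\theta(x):=\frac1q\sum_j\phi_{\theta_j}'(t_j)^2\in[0,1].
\]
So $x$ is not $\epsilon$-stationary if $X_\theta(x)>\frac14$.

\emph{The oracle.} Define $\bar g_{j,i}:=\alpha\lambda\phi_i'(t_j)$ and $\bar h_{j,i}:=\alpha\lambda^2\phi_i''(t_j)$. These vectors do not depend on $\theta$. At each $(j,\theta_j)$ they agree with the true gradient and the true Hessian diagonal. Let $\iota$ be a Bernoulli variable with mean
\[
p:=\min\{1,\ \max\{1,8\epsilon^2/\sigma_g^2\}/\kappa\}.
\]
The oracle returns
\[
g=\bar g+\frac\iota p(\nabla f_\theta-\bar g),\qquad
\operatorname{diag}H=\bar h+\frac\iota p(\operatorname{diag}\nabla^2f_\theta-\bar h).
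\]
The matrix $H$ is block diagonal. Its off-diagonal entry in block $j$ is $L\sqrt\kappa\,s_j$, where $s_j\in\{-1,1\}$ has mean $\phi''_{\theta_j}(t_j)/(2\sqrt\kappa)$. If $\sigma_f<\infty$, the value estimate is $f_\theta(x)$ plus $N(0,\sigma_f^2)$ noise. All these random variables are independent.

The estimates are unbiased. Since $|\phi_1'-\phi_2'|\leq\sqrt2$, one has $\|\nabla f_\theta-\bar g\|_*^2\leq8\epsilon^2/\kappa$. The gradient variance is thus at most $8\epsilon^2(1-p)/(\kappa p)\leq\sigma_g^2$. Since $p\geq1/\kappa$, each block of $P^{-1/2}HP^{-1/2}$ has diagonal entries of magnitude at most $(1+\sqrt2)L/2$. Its off-diagonal entries have magnitude $L$. Hence Assumption~\ref{ass} and \eqref{eq.H} hold.

Call the run in which every $\iota$ is set to zero the \emph{decoy run}. It can be coupled with the true run so that they differ with probability at most $Np\leq10^{-4}$. We analyze the decoy run with $\theta$ uniform.

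\emph{Proof of (a).} Let $\theta$ and $\theta'$ differ only in entry $j$. At any query, the two laws of $s_j$ have Kullback--Leibler divergence at most $1/\kappa$. The two laws of the value have divergence at most $\alpha^2/\sigma_f^2$. All other responses have the same law. By the chain rule and $d\leq3q$, the transcripts have divergence at most
\[
N(1/\kappa+\alpha^2/\sigma_f^2)\leq10^{-5}(1+576)<0.02.
\]
By Pinsker's inequality, their total variation distance is at most $0.1$. Since $\phi_1'^2+\phi_2'^2=1$, at the output $\hat x$ one has
\[
\E_\theta[\phi'_{\theta_j}(t_j)^2]+\E_{\theta'}[\phi'_{\theta'_j}(t_j)^2]\geq0.9.
\]
Averaging over $\theta$ and $j$ gives $\E X_\theta(\hat x)\geq0.45$. Hence $\Prob(X_\theta(\hat x)>\frac14)\geq0.2/0.75>0.26$. The coupling yields (a) for some $\theta$.

\emph{Proof of (b).} Compare the decoy run with a reference run in which all signs $s_j$ are fair. There, the queries and the output are independent of $\theta$. For fixed $x$, the quantity $X_\theta(x)$ is a mean of $q$ independent variables in $[0,1]$, each with expectation $\frac12$.

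Let $\mathcal E$ be the event that $X_\theta\leq\frac14$ at some query or at the output. Hoeffding's inequality gives
\[
\Prob_{\rm ref}(\mathcal E)\leq(N+1)e^{-q/8}\leq e^{-q/16}.
\]
The divergence of the joint law of $\theta$ and the decoy transcript from the reference law is $\mathrm{KL}\leq Nq/(4\kappa)\leq10^{-5}q$. By data processing,
\[
\Prob_{\rm decoy}(\mathcal E)\leq\frac{\mathrm{KL}+\log2}{\log(1/\Prob_{\rm ref}(\mathcal E))}\leq0.001+\frac{12}q.
\]
The coupling yields (b) for some $\theta$.
\end{proof}

These problems have optimality gap at most $16\epsilon^2/L$. If $P$ is known, SG solves them with $O(1+\sigma_g^2/\epsilon^2)$ samples, so the cost in Theorem~\ref{th.lower} comes from the unknown scaling. Part (b) shows that, in high dimension, the difficulty is to reach a stationary point and not merely to recognize one.

Together, the three theorems determine the joint dependence on conditioning and on the noise in the values.

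\begin{corollary}
Fix $d\geq2$ and positive $L$, $\epsilon$, $\sigma_g$ and $\Delta\geq16\epsilon^2/L$. Let $N^*(\kappa,\sigma_f)$ be the least number of calls with which some algorithm finds an $\epsilon$-stationary point, with probability at least $9/10$, on every problem satisfying Assumption~\ref{ass}. For all $\kappa\geq2$ and $\sigma_f\in(0,\infty]$,
\[
\Omega\left(\min\{\kappa,\sigma_f^2\}\right)\leq N^*(\kappa,\sigma_f)\leq O\left((1+\min\{\kappa,\sigma_f^2\})\log^{O(1)}\kappa\right),
\]
with constants that depend only on the fixed parameters. The same bounds hold if Hessian estimates satisfying \eqref{eq.H} are available.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th.lower}(a). For the upper bound, use the better of Theorems~\ref{th.main} and~\ref{th.free}.
\end{proof}

\section{Conclusion}

In the fully stochastic regime, scale invariance depends on access to objective values. Without them, the optimal sample complexity grows linearly with $\kappa$, up to logarithms, and bounded stochastic Hessians do not change this. With values of bounded variance, it grows polylogarithmically. The bound for ideally preconditioned SG is then recovered up to a squared logarithm and an additive cost for learning the metric.

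Two questions remain. The coefficient of $L^2\sigma_f^2/\epsilon^4$ is at least quadratic in $d$, while our upper bound has much higher degree. Also, the lower bound assumes a fresh sample at every call, and the price may be smaller when one sample can be evaluated at several points.

\end{document}
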